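\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{conj}[theorem]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\kd}{\dot\kappa}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\mdiam}{\operatorname{mdiam}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\supp}{\operatorname{supp}}

\title{Polynomial diameter bounds for generalized flows\\ and their low-rank perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
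We prove the polynomial Hirsch conjecture for several classes of polyhedra $\{x\in\R^n: Ax=b,\ 0\le x\le u\}$ with unbounded circuit imbalance. Suppose that $A$ differs by a matrix of rank at most $k$ from a real matrix with at most two nonzero entries per column. We show that the diameter is at most $2^{O(k)}n^{O(1)}$, and also at most $n^{O(\log(k+2))}$. Up to the constants in the exponents, these are the best bounds known for $k$-d imensional polyhedra, which form a special case. For generalized flows with $k$ arbitrary side constraints, we bound the monotone diameter by $n^{28}(k+2)^{O(\log(k+2))}$.

The proofs build on Kalai's theorem that a $d$-dimensional polyhedron has diameter polynomial in $d$ if each face $F$ has at most $\alpha\dim F$ facets, for fixed $\alpha$. We improve the exponent in this theorem from $O(\alpha\log\alpha)$ to $O(\log\alpha)$. We also obtain a polynomial bound when the lcm-circuit imbalance has a bounded number of distinct prime divisors and the dual matroid excludes a fixed clique minor. The results assert the existence of short paths; they do not give an efficient pivot rule.
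\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

For $A\in\R^{m\times n}$, $b\in\R^m$ and $u\in(\R_+\cup\{\infty\})^n$, let
\[
P(A,b,u):=\{x\in\R^n:\ Ax=b,\ 0\le x\le u\}\,.
\]
The \emph{diameter} $\diam(P)$ of a pointed polyhedron $P$ is the largest distance between two vertices in its graph. The \emph{monotone diameter} $\mdiam(P)$ is the least number $h$ with the following property: for every linear objective that is bounded below on $P$, every vertex has a strictly improving path of at most $h$ edges to an optimal vertex. Every vertex is the unique optimum of some objective, so $\diam(P)\le\mdiam(P)$. The polynomial Hirsch conjecture asks for a bound on the diameter that is polynomial in the dimension and the number of facets. The best general bounds are quasi-polynomial \cite{KK92}.

\paragraph{Diameter and circuit imbalance}
Polynomial bounds are available when the constraint matrix is well conditioned. Dyer and Frieze \cite{DF94} treated totally unimodular matrices, and Bonifas et al.\ \cite{BDEHN14} matrices with small subdeterminants. Using the shadow simplex analysis of Dadush and H\"ahnle \cite{DH16}, Ekbatani, Natura and V\'egh \cite[Section 4.2]{ENV} obtained the bound
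\begin{equation}\label{eq:kappa}
O\big((n-m)^3\,m\,\kappa_A\log(\kappa_A+n)\big)
\end{equation}
for systems without upper bounds. Here the \emph{circuit imbalance} $\kappa_A$ is the largest absolute ratio of two nonzero entries in a support-minimal nonzero vector of $\ker(A)$. It may be replaced by $\kappa_A^*$, its infimum over all column rescalings.

The simplest matrices out of reach of \eqref{eq:kappa} are the following.

\begin{Def}
A \emph{generalized network matrix} is a real matrix with at most two nonzero entries in each column. The signs and magnitudes of the entries are arbitrary.
\end{Def}

These matrices describe generalized flows, that is, network flows with gains and losses. If all nonzero entries are $\pm1$, then $\kappa_A\le2$. For general entries, $\kappa_A^*$ is unbounded already for $2\times4$ matrices; see \cite[Sections 3.2 and 5]{ENV}. Appending one arbitrary row to an ordinary network matrix can also make $\kappa_A^*$ arbitrarily large.

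\paragraph{Bounds that do not depend on the entries}
Our main result allows arbitrary gains together with an arbitrary perturbation of low rank. Let $D(d,N)$ be the largest diameter of a pointed polyhedron of dimension at most $d$ with at most $N$ facets. Throughout, $n\ge2$ and logarithms are to base $2$.

\begin{theorem}\label{thm:main}
Let $A,A_0\in\R^{m\times n}$, where $A_0$ is a generalized network matrix and $\rk(A-A_0)\le k$ for an integer $1\le k\le n$. Then every nonempty $P=P(A,b,u)$ satisfies
\[
\diam(P)\le n^{O(1)}\cdot D(k,18k)\cdot D(k+1,2n)\,.
\]
In particular, $\diam(P)\le 2^{O(k)}n^{O(1)}$ and $\diam(P)\le n^{O(\log(k+1))}$. All implied constants are absolute.
\end{theorem}

Thus the diameter is polynomial for $k=O(\log n)$. The theorem covers generalized flows with $k$ arbitrary extra rows and columns in total. The dependence on $D$ cannot be avoided. A pointed polyhedron of dimension at most $k$ with $n$ facets is affinely isomorphic to the set of its slack vectors. This set is $P(I_n-\Pi,b,\infty)$ for some $b$ and some orthogonal projection $\Pi$ of rank at most $k$. Hence the largest diameter in the class of Theorem~\ref{thm:main} lies between $D(k,n)$ and $n^{O(1)}D(k+1,18n)^2$.

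If the perturbation consists of extra rows only, we obtain monotone paths and a better dependence on $k$.

\begin{theorem}\label{thm:rows}
Assume that deleting $k$ rows from $A$ leaves a generalized network matrix. Let $P=P(A,b,u)$ be nonempty and of dimension $d$. Then $\mdiam(P)\le d^{28}$ if $k=0$, and in general
\[
\mdiam(P)\le d^{28}\,(k+2)^{O(\log(k+2))}\,.
\]
\end{theorem}

This is polynomial for up to $2^{O(\sqrt{\log n})}$ side constraints. Extending either theorem to three nonzero entries per column would settle the polynomial Hirsch conjecture. Indeed, any system takes that form if we make one copy of each variable per row and link the copies by a chain of equations.

\paragraph{Counting facets of faces}
In place of a condition number, we use the number of facets of the faces. Kalai \cite{Kalai92} showed by a packing argument that the diameter and the monotone diameter are polynomial in the dimension if every face $F$ has at most $\alpha\dim F$ facets, for fixed $\alpha$. The exponent given by this argument is $O(\alpha\log\alpha)$. We prove the following general reduction.

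\begin{theorem}\label{thm:reduction}
Let $P$ be a pointed polyhedron with at most $N$ facets, let $1\le r\le N$, and let $K=\lceil\log(2N/r)\rceil$. Then
\[
\mdiam(P)\le 2^{3K^2}\cdot\max\big(\{1\}\cup\{\mdiam(F):\ F\text{ a face of }P,\ \dim F\le r\}\big)\,.
\]
\end{theorem}

For $r=1$ this is a quasi-polynomial bound of Kalai--Kleitman type. For general $r$, the factor depends only on the ratio $N/r$. This lowers the exponent in Kalai's theorem exponentially.

\begin{cor}\label{cor:density}
Let $\alpha\ge2$, and let $P$ be a pointed polyhedron of dimension $d$ in which every face $F$, including $P$, has at most $\alpha\dim F$ facets. Then $\mdiam(P)\le(\alpha d)^{48\log\alpha}$.
\end{cor}

\paragraph{Earlier work}
Ordinary network flow polytopes have polynomial monotone diameter \cite{Orlin97} and satisfy the Hirsch bound \cite{BDF18}. For generalized flows, there are strongly polynomial algorithms \cite{Vegh17,DKNOV24} and a polynomial dual simplex algorithm for the maximization problem \cite{GJL02}. These algorithms do not follow edges of $P$. Post and Ye \cite{PY15} analysed the primal simplex method for the special case of deterministic Markov decision processes. Strongly polynomial bounds are also known for the circuit diameter \cite{DKK26,Natura26}, where steps may pass through the interior of $P$.

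We are not aware of an earlier polynomial bound on the diameter of generalized flow polyhedra. Without a perturbation, such a bound follows from Kalai's theorem and the short count in Lemma~\ref{lem:classes}; we have found no record of this consequence. Theorem~\ref{thm:main} needs a further argument, since its class contains all polygons when $k=2$, and so fails Kalai's hypothesis for every fixed $\alpha$.

\paragraph{Overview and contributions}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:reduction} recalls Kalai's argument and proves Theorem~\ref{thm:reduction} and Corollary~\ref{cor:density}. Section~\ref{sec:flows} counts the facets of generalized flow polyhedra and proves Theorem~\ref{thm:rows}. Section~\ref{sec:lowrank} proves Theorem~\ref{thm:main} by cutting faces into pieces with few facets. Section~\ref{sec:primes} gives a bound in terms of the number of primes that divide the lcm-circuit imbalance, for matroids with an excluded clique minor in the dual. Section~\ref{sec:conj} states a case that we leave open.

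\section{Preliminaries}\label{sec:prelim}

All polyhedra are nonempty and pointed. Faces are nonempty, and a polyhedron is a face of itself. Every face contains a vertex, the graph of a polyhedron is connected, and no face has more facets than the polyhedron. The \emph{direction space} of $F$ is the linear space parallel to $\aff(F)$.

Given an objective $c$ that is bounded below on $P$, a path in the graph of $P$ is \emph{monotone} if $\pr cx$ strictly decreases along it. A vertex of a face $F$ is \emph{$F$-optimal} if it minimizes $\pr cx$ over $F$. Every other vertex of $F$ has a strictly better neighbour in $F$. For a real number $r\ge1$, we write
\[
H_r(P):=\max\big(\{1\}\cup\{\mdiam(F):\ F\text{ a face of }P,\ \dim F\le r\}\big)\,.
\]
Note that $H_1(P)=1$.

\paragraph{General diameter bounds}
The two explicit estimates in Theorem~\ref{thm:main} follow from its first inequality and the bounds
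\begin{equation}\label{eq:general}
D(d,N)\le 2^{d-1}N\,,\qquad D(d,N)\le N^{\log d+2}\,.
\end{equation}
The first goes back to Larman \cite{Larman70}; see \cite{EHRR10} for a version that includes unbounded polyhedra. The second is due to Kalai and Kleitman \cite{KK92}.

\paragraph{Facets and proportional coordinates}
Let $W\subseteq\R^n$ be a linear space. We say that $S\subseteq[n]$ \emph{represents the coordinates of $W$} if for each $i\in[n]$, the function $w\mapsto w_i$ on $W$ is zero or a multiple of $w\mapsto w_j$ for some $j\in S$. Such a set also represents the coordinates of every subspace of $W$.

\begin{lemma}\label{lem:facets}
Let $F$ be a face of $P(A,b,u)$. Let $J$ be the set of indices $i$ such that $x_i$ is neither identically $0$ nor identically $u_i$ on $F$. The direction space of $F$ is $\{w\in\ker(A):\supp(w)\subseteq J\}$. If $S$ represents the coordinates of this space, then $F$ has at most $2|S|$ facets.
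\end{lemma}
\begin{proof}
A point $x$ in the relative interior of $F$ has $0<x_i<u_i$ for all $i\in J$, which gives the first statement. Every facet of $F$ is defined by a bound on a coordinate that is not constant on $F$. It is therefore the set of minimizers or the set of maximizers of $x_j$ over $F$, for some $j\in S$.
\end{proof}

\section{Reduction to faces of smaller dimension}\label{sec:reduction}

\subsection{Kalai's packing argument}

The next lemma is the argument of \cite{Kalai92}. We include a proof, since we need explicit constants and both of its forms.

\begin{lemma}[Kalai \cite{Kalai92}]\label{lem:packing}
Let $P$ have dimension $d$ and at most $\alpha d$ facets. Let $L>\alpha$ be an integer, let
\[
\gamma=\frac{L-\alpha}{\alpha(L-1)}\,,\qquad r=(1-\gamma)d\,,
\]
and assume $r\ge1$.
\begin{enumerate}[(i)]
\item\label{it:chain} Any two vertices are joined by a sequence of vertices $x^0,\ldots,x^\ell$ with $\ell\le2L-3$, in which consecutive vertices lie in a common face of dimension at most $r$.
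\item\label{it:mono} $\mdiam(P)\le(2L-3)H_r(P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that among any $L$ vertices, two lie in a common face of dimension at most $r$. For the $i$-th vertex, choose a set $S_i$ of $d$ facets through it whose normals within $\aff(P)$ are linearly independent. Let $\mu_f$ be the number of these sets that contain the facet $f$. By the Cauchy--Schwarz inequality,
\[
\sum_{i\ne j}|S_i\cap S_j|=\sum_f\mu_f^2-Ld\ge\frac{(Ld)^2}{\alpha d}-Ld=L(L-1)\gamma d\,.
\]
Thus $|S_i\cap S_j|\ge\gamma d$ for some $i\neq j$. The facets in $S_i\cap S_j$ meet in the required face.

For \ref{it:chain}, take a shortest such sequence; one exists because $r\ge1$. If $\ell\ge2L-2$, two of the vertices $x^0,x^2,\ldots,x^{2L-2}$ lie in a common face of dimension at most $r$, and the sequence can be shortened.

For \ref{it:mono}, fix $c$ and a starting vertex $x^0$. If $x^i$ is not $P$-optimal, consider the faces of dimension at most $r$ through $x^i$, and let $F_i$ be one on which the minimum of $c$ is smallest. Follow a monotone path of length at most $H_r(P)$ to an $F_i$-optimal vertex $x^{i+1}$. The edges at $x^i$ are among the faces considered, so $\pr c{x^{i+1}}<\pr c{x^i}$. For $j\ge i+2$ we have $\pr c{x^j}<\pr c{x^{i+1}}$, so no face of dimension at most $r$ contains both $x^i$ and $x^j$. As before, the sequence ends after at most $2L-3$ steps.
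\end{proof}

With $L=\lceil2\alpha\rceil$, each application costs a factor $O(\alpha)$ and removes an $\Omega(1/\alpha)$ fraction of the dimension. This gives the exponent $O(\alpha\log\alpha)$ mentioned in the introduction.

\subsection{A bound in terms of the ratio $N/r$}

The monotone form of the Kalai--Kleitman argument \cite{KK92,Kalai97} has three stages. We explore until more than half of the facets have been reached. We then optimize over the best of these facets. Finally, we discard all the reached facets, since none of them contains a better vertex. The middle stage fixes only one facet, so the recursion branches polynomially in the dimension.

We modify the argument by allowing each vertex to lie on a few facets outside the current list. We can then reach facets in large batches and fix many of them at once. In exchange, a better vertex may still lie on a few discarded facets. The parameters are chosen so that the total allowance is at most $r/2$.

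\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix an objective $c$ that is bounded below on $P$. Let
\[
s:=\frac r{2K}\,,\qquad N_j:=2^{K-j-1}r\quad(0\le j\le K)\,.
\]
Then $N_0\ge N$ and $N_K=r/2$. For a vertex $z$ of a face $F$, let $I_F(z)$ be the set of facets of $P$ that contain $z$ but do not contain $F$. We have $|I_F(z)|\ge\dim F$.

Let $X$ be a set of facets of $P$. A vertex $z$ of $F$ is an \emph{$(F,X,j)$-exit} if
\[
z\text{ is $F$-optimal}\qquad\text{or}\qquad|I_F(z)\setminus X|>js\,.
\]
For a real number $\nu\ge0$, let $h_j(\nu)$ be the least integer with the following property. For every face $F$, every set $X$ of at most $\nu$ facets of $P$, and every vertex $x$ of $F$, there is a monotone path in $F$ of length at most $h_j(\nu)$ from $x$ to an $(F,X,j)$-exit. This number is finite, and nondecreasing in both $j$ and $\nu$. Put $a_j:=\max\{1,h_j(N_j)\}$.

If $X$ contains all facets, the $(P,X,0)$-exits are exactly the $P$-optimal vertices. It therefore suffices to bound $a_0$. At the other end, let $|X|\le N_K$. If $x$ is not an $(F,X,K)$-exit, then
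\[
\dim F\le|I_F(x)|\le N_K+Ks=r\,.
\]
Hence $a_K\le H_r(P)$.

\begin{claim}\label{cl:step}
For $0\le j<K$ and $N_{j+1}<\nu\le N_j$,
\[
h_j(\nu)\le2a_{j+1}+1+h_j\big(\nu-s^2/N_j\big)\,.
\]
\end{claim}
\begin{proof}
Since $s\le N_{j+1}$, the argument $\nu-s^2/N_j$ is nonnegative. Take $F$, $X$ and $x$ with $|X|\le\nu$. Let $R$ be the set of vertices reachable from $x$ by a monotone path in $F$ of length at most $a_{j+1}$. We may assume that $R$ contains no $(F,X,j)$-exit.

\emph{Collecting batches.} We construct disjoint sets $Y_1,Y_2,\ldots\subseteq X$ and vertices $z^1,z^2,\ldots\in R$ with $Y_i\subseteq I_F(z^i)$. Let $Y$ be the union of the sets constructed so far, initially empty. As long as $|Y|\le N_{j+1}$, the definition of $a_{j+1}$ gives an $(F,Y,j+1)$-exit $z^i\in R$. This vertex is not an $(F,X,j)$-exit. In particular it is not $F$-optimal, and so
\[
|I_F(z^i)\setminus Y|>(j+1)s\,,\qquad|I_F(z^i)\setminus X|\le js\,.
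\]
Thus $Y_i:=(I_F(z^i)\cap X)\setminus Y$ has more than $s$ elements. The construction stops with $q$ sets, where $1\le q<N_j/s$. At this point $|Y|>N_{j+1}$, and therefore $|X\setminus Y|<N_{j+1}$.

\emph{Choosing a face.} Let $p:=\lfloor s/q\rfloor+1$. Then
\[
p\le|Y_i|\ \text{ for all }i\,,\qquad p>s^2/N_j\,,\qquad q(p-1)\le s\,.
\]
For a $p$-element set $T\subseteq Y_i$, let $F_T$ be the intersection of $F$ with all facets in $T$. This is a face containing $z^i$. Choose $i$ and $T$ so that $\theta:=\min\{\pr cy:y\in F_T\}$ is as small as possible. A vertex $w$ of $F$ with $\pr cw<\theta$ lies on at most $p-1$ facets from each of $Y_1,\ldots,Y_q$. Hence
\begin{equation}\label{eq:few}
\pr cw<\theta\quad\Longrightarrow\quad|I_F(w)\cap Y|\le s\,.
\end{equation}

\emph{Constructing the path.} First move from $x$ to $z^i$ in at most $a_{j+1}$ steps. Next, move inside $F_T$ to an $(F_T,X\setminus T,j)$-exit $z$. Since $|X\setminus T|\le\nu-p$, this takes at most $h_j(\nu-s^2/N_j)$ steps.

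Suppose that $z$ is not $F_T$-optimal. The set $I_{F_T}(z)$ is contained in $I_F(z)$ and is disjoint from $T$. Therefore
\[
|I_F(z)\setminus X|\ge|I_{F_T}(z)\setminus(X\setminus T)|>js\,,
\]
and $z$ is an $(F,X,j)$-exit. We are also done if $z$ is $F$-optimal.

In the remaining case, $\pr cz=\theta$, and we take one improving step in $F$. From there we move to an $(F,X\setminus Y,j+1)$-exit $w$ in at most $a_{j+1}$ steps. We have $\pr cw<\theta$. If $w$ is not $F$-optimal, then \eqref{eq:few} gives
\[
|I_F(w)\setminus X|=|I_F(w)\setminus(X\setminus Y)|-|I_F(w)\cap Y|>(j+1)s-s=js\,.
\]
In either case, $w$ is an $(F,X,j)$-exit.
\end{proof}

For $j<K$, let $M_j:=(N_j/s)^2=K^24^{K-j}$, an even integer that is at least $4$. Each application of Claim~\ref{cl:step} lowers $\nu$ by $N_j/M_j$, so $M_j/2$ applications lead from $N_j$ to $N_{j+1}$. Since $h_j(N_{j+1})\le a_{j+1}$, we get
\[
a_j\le\frac{M_j}2(2a_{j+1}+1)+a_{j+1}\le2M_j\,a_{j+1}\,.
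\]
Multiplying these inequalities and using $K\le2^{K-1}$ yields
\[
a_0\le(2K^2)^K\,2^{K(K+1)}\,H_r(P)\le2^{3K^2}H_r(P)\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
Let $\beta=48\log\alpha$ and $K=\lceil\log(2\alpha^2)\rceil$. As $\alpha\ge2$, we have $K\le4\log\alpha$, and so $2^{3K^2}\le\alpha^\beta$. We show by induction on $e=\dim F$ that every face $F$ has $\mdiam(F)\le(\alpha e)^\beta$. The case $e=0$ is trivial. If $1\le e<\alpha$, apply Theorem~\ref{thm:reduction} to $F$ with $N=\alpha^2$ and $r=1$. If $e\ge\alpha$, apply it with $N=\alpha e$ and $r=e/\alpha$. By induction $H_r(F)\le e^\beta$, and hence $\mdiam(F)\le\alpha^\beta e^\beta$.
\end{proof}

\section{Generalized flows with side constraints}\label{sec:flows}

A graph of minimum degree at least three has at most three times as many edges as the dimension of its cycle space. This standard count remains valid in the presence of gains, because it uses only the positions of the nonzero entries.

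\begin{lemma}\label{lem:classes}
Let $A\in\R^{m\times n}$ be a generalized network matrix and $W=\ker(A)$. Then some set of at most $3\dim W$ indices represents the coordinates of $W$.
\end{lemma}
\begin{proof}
We use induction on $m+n$. A zero row can be deleted. If a row has its only nonzero entry in column $i$, then $w_i=0$ on $W$, and we delete that column.

Suppose that a row has exactly two nonzero entries, in columns $i$ and $j$. Then $w_j=\lambda w_i$ on $W$ for some $\lambda\neq0$. Replace the column $A_i$ by $A_i+\lambda A_j$, and delete $A_j$. The new column vanishes in this row, so it has at most two nonzero entries. Dropping coordinate $j$ maps $W$ isomorphically onto the new kernel. A set representing the coordinates of the new kernel also represents those of $W$.

Otherwise, every row has at least three nonzero entries, so $3m\le2n$. Then $\dim W\ge n-m\ge n/3$, and we take all $n$ indices.
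\end{proof}

\begin{lemma}\label{lem:six}
Under the assumptions of Theorem~\ref{thm:rows}, every face $F$ of $P$ has at most $6(\dim F+k)$ facets.
\end{lemma}
\begin{proof}
Let $A_0$ be the generalized network matrix left after deleting the $k$ rows. With $J$ as in Lemma~\ref{lem:facets}, let $W_0=\{w\in\ker(A_0):\supp(w)\subseteq J\}$. The direction space of $F$ is obtained from $W_0$ by imposing $k$ linear equations, so $\dim W_0\le\dim F+k$. Apply Lemma~\ref{lem:classes} to the columns of $A_0$ in $J$, and then Lemma~\ref{lem:facets}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
Let $\Gamma=1$ if $k=0$, and $\Gamma=2^{3\lceil\log(732k)\rceil^2}$ otherwise. We show by induction on $e=\dim F$ that every face $F$ satisfies $\mdiam(F)\le\Gamma e^{28}$. This is clear for $e\le1$.

If $2\le e\le60k$, then $F$ has at most $366k$ facets by Lemma~\ref{lem:six}. Theorem~\ref{thm:reduction} with $r=1$ gives $\mdiam(F)\le\Gamma$.

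If $e\ge2$ and $e>60k$, then $F$ has at most $6.1e$ facets. Apply Lemma~\ref{lem:packing}\ref{it:mono} with $\alpha=6.1$ and $L=25$. Here $\gamma=18.9/146.4$, so $1\le r<0.871e$. By induction,
\[
\mdiam(F)\le47\,\Gamma\,(0.871e)^{28}\le\Gamma e^{28}\,,
\]
because $47\cdot0.871^{28}<0.99$.
\end{proof}

\section{Low-rank perturbations}\label{sec:lowrank}

Lemma~\ref{lem:six} fails as soon as we add a dense column. Coordinates that were proportional now differ by a multiple of the new variable, and each of them can define its own facet. However, these facets occur over essentially disjoint ranges of the new variable. We can therefore restore the facet count by cutting its range into intervals.

We do this at every level of the recursion. The cuts create vertices and edges that do not belong to $P$. Since all cuts are parallel, the new edges lie in low-dimensional faces of $P$, and we pay for them only once at the end.

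\subsection{Cutting into pieces}

Write $A=A_0+UV$ with $U\in\R^{m\times k}$ and $V\in\R^{k\times n}$, and fix two distinct vertices $p,q$ of $P=P(A,b,u)$. To reduce the perturbation to a single parameter, we restrict $Vx$ to a segment:
\[
Q:=\{(x,t)\in P\times[0,1]:\ Vx=(1-t)Vp+tVq\}\,.
\]
The points $(p,0)$ and $(q,1)$ belong to $Q$. They are vertices of $P\times[0,1]$, and hence of $Q$.

\begin{Def}
A \emph{piece} is a nonempty polyhedron obtained from $Q$ by restricting $t$ to a closed interval, possibly a single point, and fixing some coordinates $x_i$ to $0$ or $u_i$. For an integer $d\ge1$, a piece is \emph{$d$-small} if it has dimension at most $d$ and at most $9(d+k)$ facets.
\end{Def}

Every face of a piece is a piece. The next lemma replaces Lemma~\ref{lem:six}.

\begin{lemma}\label{lem:cut}
Let $d\ge1$ be an integer, and let $Z$ be a piece of dimension at most $d$ with at most $N$ facets. Then $Z=Z_1\cup\dots\cup Z_\ell$ for $d$-small pieces $Z_i$, where $\ell\le1+N/(d+k)$, and $Z_i$ and $Z_{i+1}$ have a common vertex for every $i<\ell$.
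\end{lemma}
\begin{proof}
Let $J$ be the set of indices $i$ such that $x_i$ is neither identically $0$ nor identically $u_i$ on $Z$, and let
\[
W_0=\{w\in\ker(A_0):\ \supp(w)\subseteq J\}\,.
\]
A point in the relative interior of $Z$ has $0<x_i<u_i$ for all $i\in J$. If $w\in W_0$ and $Vw=0$, then also $Aw=0$, so $(w,0)$ lies in the direction space of $Z$. Thus $\dim W_0\le d+k$. By Lemma~\ref{lem:classes}, a set $S$ of at most $3(d+k)$ indices represents the coordinates of $W_0$.

Let $T\subseteq[0,1]$ be the range of $t$ on $Z$. Choose an affine map $t\mapsto\bar x(t)$ with $(\bar x(t),t)\in Z$ for all $t\in T$, by interpolating between the ends of $T$. Let $(x,t)\in\aff(Z)$ with $t\in T$. The vector $x-\bar x(t)$ is supported in $J$ and lies in the kernels of both $A$ and $V$. It therefore belongs to $W_0$.

Let $\Phi$ be the collection of the at most $6(d+k)$ affine functions
\[
(x,t)\mapsto\pm\big(x_j-\bar x_j(t)\big)\,,\qquad j\in S\,.
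\]
On $\aff(Z)\cap\{t\in T\}$, each bound $x_i\ge0$ or $x_i\le u_i$ either involves only $t$, or can be written as $f(x,t)\ge a+a't$ with $f\in\Phi$ and $a,a'\in\R$. Inequalities that involve only $t$ hold throughout $T$. Keeping one defining inequality for each facet of $Z$, we obtain
\[
Z=\{(x,t)\in\aff(Z):\ t\in T,\ f(x,t)\ge\psi_f(t)\text{ for all }f\in\Phi'\}\,.
\]
Here $\Phi'\subseteq\Phi$, each $\psi_f$ is a maximum of affine functions of $t$, and at most $N$ affine functions are used in total.

List the breakpoints of all the $\psi_f$ in the interior of $T$ in nondecreasing order, repeating a point if it is a breakpoint for several $f$. The list has at most $N$ entries. Cut $T$ at every $(d+k)$-th entry. This gives consecutive closed intervals $T_1,\ldots,T_\ell$ with $\ell\le1+N/(d+k)$, each with fewer than $d+k$ entries in its interior. Let $Z_i=Z\cap\{t\in T_i\}$.

On $T_i$, the number of affine functions needed to describe $\psi_f$ is one more than the number of its breakpoints in the interior of $T_i$. Including the two bounds on $t$, the piece $Z_i$ is described within $\aff(Z)$ by at most
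\[
6(d+k)+(d+k)+2\le9(d+k)
\]
inequalities. So $Z_i$ is $d$-small. Finally, $Z_i\cap Z_{i+1}$ is a nonempty face of both pieces, and any vertex of it is a common vertex.
\end{proof}

\subsection{From pieces to edge paths}

A \emph{hop} is a move between the two ends of a bounded edge of some piece. Let $g(d)$ be the least integer such that any two vertices of any $d$-small piece are joined by at most $g(d)$ hops. The function $g$ is nondecreasing.

\begin{lemma}\label{lem:hops}
The points $(p,0)$ and $(q,1)$ are joined by at most $n^{O(1)}D(k,18k)$ hops.
\end{lemma}
\begin{proof}
Using only the edges of the piece itself, we have $g(k)\le D(k,18k)$. Let $d>k$, and let $d'=\lfloor71d/72\rfloor$. Since $d\ge2$, we have $d'\ge d/2$. We claim that
\begin{equation}\label{eq:rec}
g(d)\le143\cdot19\cdot g(d')\,.
\end{equation}

Take two vertices of a $d$-small piece $Z$. They are joined by at most $143$ steps, each between two vertices of a face of $Z$ of dimension at most $d'$. This is trivial if $\dim Z\le d/2$. Otherwise, $\dim Z\ge2$, and $Z$ has at most $18d\le36\dim Z$ facets. We then use Lemma~\ref{lem:packing}\ref{it:chain} with $\alpha=36$ and $L=73$, for which $\gamma=37/2592>1/72$.

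Each of these faces is a piece with at most $9(d+k)\le18(d'+k)$ facets. By Lemma~\ref{lem:cut}, it is the union of a sequence of at most $19$ pieces that are $d'$-small, in which consecutive pieces share a vertex. A vertex of the face is a vertex of whichever of these pieces contains it. Each step can thus be carried out with at most $19\,g(d')$ hops, proving \eqref{eq:rec}.

The polyhedron $Q$ is an $(n+1)$-small piece. Starting from $d=n+1$, we reach $d\le k$ after $O(\log n)$ applications of \eqref{eq:rec}.
\end{proof}

\begin{lemma}\label{lem:project}
For every edge $E$ of a piece, the projection of $E$ to the $x$-coordinates lies in a face of $P$ of dimension at most $k+1$.
\end{lemma}
\begin{proof}
Let $E$ be an edge of the piece $Z$, and let $(x,t)$ lie in the relative interior of $E$. Let $F$ be the smallest face of $P$ containing $x$. Then $F$ contains the projection of $E$.

Let $w$ be in the direction space of $F$, with $Vw=0$. For small $\varepsilon>0$, the points $x\pm\varepsilon w$ lie in $F$, so they satisfy with equality every bound that is tight at $x$. Hence $(x\pm\varepsilon w,t)\in Z$. As $E$ is a face of $Z$, both points lie in $E$. Such vectors $w$ therefore form a space of dimension at most one. Since $V$ has $k$ rows, $\dim F\le k+1$.
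\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a sequence of $\ell\le n^{O(1)}D(k,18k)$ hops from $(p,0)$ to $(q,1)$, as in Lemma~\ref{lem:hops}. Lemma~\ref{lem:project} gives faces $F_1,\ldots,F_\ell$ of $P$ of dimension at most $k+1$, with $p\in F_1$, $q\in F_\ell$, and $F_i\cap F_{i+1}\ne\emptyset$ for $i<\ell$. Each intersection is a face of $P$, and so contains a vertex of $P$. Each $F_i$ has at most $2n$ facets. Joining these vertices inside the faces gives a path from $p$ to $q$ with at most $\ell\cdot D(k+1,2n)$ edges. The explicit bounds follow from \eqref{eq:general} and $k\le n$.
\end{proof}

\section{Prime divisors of the lcm-circuit imbalance}\label{sec:primes}

Let $W\subseteq\R^n$ be a rational linear space. Its \emph{elementary vectors} are its support-minimal nonzero vectors, and their supports are the circuits of a matroid $\M(W)$. Scale each elementary vector to have coprime integer entries. The \emph{lcm-circuit imbalance} $\kd_W$, introduced in \cite{ENV}, is the least common multiple of all nonzero entries that occur.

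Lee \cite{Lee89} showed that if $\kd_W$ is a power of an odd prime, then $W$ can be rescaled to the kernel of a totally unimodular matrix; see also \cite[Section 5.1]{ENV}. In that case \eqref{eq:kappa} gives a polynomial bound, however large the power is. For the prime $2$ this fails. Consider
\begin{equation}\label{eq:example}
W=\big\{\big((y_j)_{j=0}^m,\ (y_j-y_{j-1})_{j=1}^m,\ (y_j-2y_{j-1})_{j=1}^m\big):\ y\in\R^{m+1}\big\}\,.
\end{equation}
Its elementary vectors come from those $y$ that are supported on an interval and have consecutive ratios $1$ or $2$ there. So $\kd_W$ is a power of $2$. Comparing $y_j=1$ with $y_j=2^j$ shows that $\kappa_W^*\ge2^{m/2}$.

The next theorem depends only on the number of prime divisors of $\kd_W$, but requires an excluded minor. We write $M(K_t)$ for the cycle matroid of the complete graph $K_t$, and $U_{2,\ell}$ for the $\ell$-point line.

\begin{theorem}\label{thm:primes}
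For all integers $\omega\ge0$ and $t\ge3$ there is a constant $C$ with the following property. Let $W=\ker(A)$ be a rational linear space such that $\kd_W$ has at most $\omega$ distinct prime divisors and $\M(W^\perp)$ has no $M(K_t)$ minor. Then every nonempty $P=P(A,b,u)$ satisfies $\mdiam(P)\le C(\dim P)^C$.
\end{theorem}

The minor condition holds, for a suitable $t$, in every class of bounded branch-width. In \eqref{eq:example}, the matroid $\M(W^\perp)$ is a parallel connection of four-point lines, and we can take $t=4$. The proof uses two known results. For a finite set $\Sigma$ of primes, a \emph{$\Sigma$-unit} is a nonzero rational number whose numerator and denominator have all their prime factors in $\Sigma$.

\begin{theorem}[Evertse \cite{Evertse84}]\label{thm:evertse}
The equation $a+a'=1$ has at most $3\cdot7^{2|\Sigma|+3}$ solutions in $\Sigma$-units.
\end{theorem}

\begin{theorem}[Geelen and Whittle \cite{GW03}]\label{thm:gw}
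For all $\ell$ and $t$ there is an integer $\lambda\ge1$ such that every simple matroid of rank $r$ with no $U_{2,\ell}$ minor and no $M(K_t)$ minor has at most $\lambda r$ elements.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:primes}]
The matroid $\M(W^\perp)$ is represented by the coordinate functions on $W$. Contracting an element corresponds to setting that coordinate to zero, and deleting it corresponds to projecting it out. Let $\Sigma$ be the set of prime divisors of $\kd_W$. The ratio of any two nonzero entries of an elementary vector of $W$ is a $\Sigma$-unit. Both operations preserve this property, since they create no new absolute ratios \cite[Section 3.3]{ENV}.

Suppose that $\M(W^\perp)$ has a $U_{2,\ell}$ minor with $\ell\ge4$. We obtain a two-dimensional space $W'\subseteq\R^\ell$ with the same property, on which any two coordinate functions are linearly independent. For each $i\in[\ell]$, let $g^i\in W'$ be a nonzero vector with $g^i_i=0$. It is elementary, and all its other entries are nonzero. The numbers $\rho_i=g^i_1/g^i_2$ for $i\ge3$ are distinct $\Sigma$-units. On $W'$ we have $w_3=\mu(w_1-\rho_3w_2)$, where $\mu=g^2_3/g^2_1$ is a $\Sigma$-unit. For $i\ge4$, substituting $w=g^i$ shows that
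\[
\rho_i-\rho_3=\frac{g^i_3}{\mu\,g^i_2}
\]
is a $\Sigma$-unit. The identities $\rho_i/\rho_3+(\rho_3-\rho_i)/\rho_3=1$ thus give $\ell-3$ distinct solutions in Theorem~\ref{thm:evertse}. Hence $\ell\le3+3\cdot7^{2\omega+3}$.

Theorem~\ref{thm:gw} now gives a constant $\lambda=\lambda(\omega,t)$ that applies to every simple minor of $\M(W^\perp)$. For a face $F$ of $P$, the coordinate functions on its direction space represent a contraction of $\M(W^\perp)$ of rank $\dim F$. This contraction has at most $\lambda\dim F$ parallel classes. By Lemma~\ref{lem:facets}, $F$ has at most $2\lambda\dim F$ facets. Corollary~\ref{cor:density} completes the proof.
\end{proof}

\section{A diameter conjecture}\label{sec:conj}

We have not been able to remove the minor condition from Theorem~\ref{thm:primes}. The first open case is the following.

\begin{conj}
If $\kd_{\ker(A)}$ is a power of $2$, then $\diam(P(A,b,u))\le n^{O(1)}$.
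\end{conj}

The two available methods cover different parts of this class. The coordinate functions $y_i-y_j$ of a clique allow quadratically many facets, so Corollary~\ref{cor:density} gives no polynomial bound. Their circuit imbalance is one, so \eqref{eq:kappa} does. For the space \eqref{eq:example}, the situation is reversed. A proof of the conjecture would have to handle both features in the same matrix.

Our monotone paths are also not known to be efficiently computable. Both Lemma~\ref{lem:packing} and Claim~\ref{cl:step} select the best face from an exponentially large family. It remains open whether Theorem~\ref{thm:rows} can be matched by a polynomial-time pivot rule.

\begin{thebibliography}{99}

\bibitem{BDEHN14}
N.~Bonifas, M.~Di~Summa, F.~Eisenbrand, N.~H\"ahnle, and M.~Niemeier.
On sub-determinants and the diameter of polyhedra.
\emph{Discrete Comput. Geom.} 52, 2014.

\bibitem{BDF18}
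S.~Borgwardt, J.~A. De~Loera, and E.~Finhold.
The diameters of network-flow polytopes satisfy the Hirsch conjecture.
\emph{Math. Program.} 171, 2018.

\bibitem{DH16}
D.~Dadush and N.~H\"ahnle.
On the shadow simplex method for curved polyhedra.
\emph{Discrete Comput. Geom.} 56, 2016.

\bibitem{DKK26}
D.~Dadush, S.~Kober, and Z.~K. Koh.
On circuit diameter and straight line complexity.
arXiv:2602.05699, 2026.

\bibitem{DKNOV24}
D.~Dadush, Z.~K. Koh, B.~Natura, N.~Olver, and L.~A. V\'egh.
A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column.
In \emph{Proc. STOC}, 2024.

\bibitem{DF94}
M.~Dyer and A.~Frieze.
Random walks, totally unimodular matrices, and a randomised dual simplex algorithm.
\emph{Math. Program.} 64, 1994.

\bibitem{EHRR10}
F.~Eisenbrand, N.~H\"ahnle, A.~Razborov, and T.~Rothvo\ss.
Diameter of polyhedra: limits of abstraction.
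\emph{Math. Oper. Res.} 35, 2010.

\bibitem{ENV}
F.~Ekbatani, B.~Natura, and L.~A. V\'egh.
Circuit imbalance measures and linear programming.
arXiv:2108.03616, 2021.

\bibitem{Evertse84}
J.-H. Evertse.
On equations in $S$-units and the Thue--Mahler equation.
\emph{Invent. Math.} 75, 1984.

\bibitem{GW03}
J.~Geelen and G.~Whittle.
Cliques in dense $\mathrm{GF}(q)$-representable matroids.
\emph{J. Combin. Theory Ser. B} 87, 2003.

\bibitem{GJL02}
D.~Goldfarb, Z.~Jin, and Y.~Lin.
A polynomial dual simplex algorithm for the generalized circulation problem.
\emph{Math. Program.} 91, 2002.

\bibitem{Kalai92}
G.~Kalai.
Upper bounds for the diameter and height of graphs of convex polyhedra.
\emph{Discrete Comput. Geom.} 8, 1992.

\bibitem{Kalai97}
G.~Kalai.
Linear programming, the simplex algorithm and simple polytopes.
\emph{Math. Program.} 79, 1997.

\bibitem{KK92}
G.~Kalai and D.~J. Kleitman.
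A quasi-polynomial bound for the diameter of graphs of polyhedra.
\emph{Bull. Amer. Math. Soc.} 26, 1992.

\bibitem{Larman70}
D.~G. Larman.
Paths on polytopes.
\emph{Proc. London Math. Soc.} (3) 20, 1970.

\bibitem{Lee89}
J.~Lee.
Subspaces with well-scaled frames.
\emph{Linear Algebra Appl.} 114/115, 1989.

\bibitem{Natura26}
B.~Natura.
Circuit diameter of polyhedra is strongly polynomial.
arXiv:2602.06958, 2026.

\bibitem{Orlin97}
J.~B. Orlin.
A polynomial time primal network simplex algorithm for minimum cost flows.
\emph{Math. Program.} 78, 1997.

\bibitem{PY15}
I.~Post and Y.~Ye.
The simplex method is strongly polynomial for deterministic Markov decision processes.
\emph{Math. Oper. Res.} 40, 2015.

\bibitem{Vegh17}
L.~A. V\'egh.
A strongly polynomial algorithm for generalized flow maximization.
\emph{Math. Oper. Res.} 42, 2017.

\end{thebibliography}
\end{document}
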